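\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\def\qed{\hfill $\Box$}

\begin{document}
\title{On Convergence to Coexistence for Identical Viruses in a Competitive SIS Networked Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Gracy, Ye, Anderson and Uribe on three identical viruses competing in a strongly connected susceptible-infected-susceptible (SIS) network. Above the epidemic threshold, if each virus is initially present, the state converges exponentially to a point on a plane of coexistence equilibria. We give a short proof based on the comparison principle for positive linear systems. It uses no quadratic Lyapunov function, projection or spectral gap, and it proves the single-virus convergence theorem in a few lines instead of citing it. The proof covers any number of identical viruses, with a rate independent of the initial state.
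\end{abstract}

\section{Introduction}
Networked SIS models describe infections that pass between connected populations and leave no immunity. For one virus on a strongly connected network, the outcome is classical: above a threshold, every nonzero initial state tends to a unique endemic equilibrium \cite{LY,Fall,Khanafer}. When several viruses compete for the same hosts, equilibria need not be isolated. Special parameters give a line of them for two viruses \cite{Liu,Ye}, and identical viruses give a continuum for any larger number \cite{Pare}.

Gracy, Ye, Anderson and Uribe \cite{Gracy} studied three viruses. After showing that the system is not monotone and giving two local stability results, they arrive at their global theorem \cite[Theorem~4]{Gracy}, which also appears as \cite[Theorem~7]{GracyLong}. It says that three identical viruses above the threshold, all initially present, converge exponentially to a plane of coexistence equilibria. That theorem is our subject. (The formula for the plane in \cite{Gracy} has a misprint. We use the set obtained in the proof given there; see Remark~\ref{rem:E}.)

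Our starting point is that identical viruses, and their sum $z$, all solve one positive linear system $\dot w=A(t)w$. We measure everything against its solution $z(t)$, rather than against the single-virus endemic equilibrium $\tilde x$. The proof of Theorem~\ref{thm:main} then has two steps:
\begin{enumerate}[label=\roman*)]
\item The error $z-\tilde x$ solves the same system with an added constant damping, so it decays exponentially relative to~$z$.
\item Subtract from each virus the largest multiple of $z$ that it contains. What remains, as a fraction of $z$, shrinks by a fixed factor in each unit of time.
\end{enumerate}

\subsection*{Paper Outline}
Section~\ref{sec:form} sets up the model, records standard facts, and discusses earlier proofs and the ideas that we borrow. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:conc} concludes.

\subsection*{Notations}
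Let $[n]=\{1,\dots,n\}$, and let $\zero$ and $\one$ be the all-zero and all-one vectors. The relation $\geq$ and the absolute value $|\cdot|$ act entrywise. For vectors, $a>b$ means $a\geq b$ and $a\neq b$, while $a\gg b$ means strict inequality in every entry. We use the norm $\|a\|=\sum_i|a_i|$, which is additive on nonnegative vectors. The spectral radius of $M$ is $\rho(M)$. A Metzler matrix is a square matrix with no negative entry off the diagonal. The transition matrix of $\dot w=M(t)w$ is $\Phi_M$, so that $w(t)=\Phi_M(t,\tau)w(\tau)$.

\section{Problem Formulation}\label{sec:form}

\subsection{Model}
Let $m\geq2$ identical viruses spread over $n\geq 2$ populations; the case in \cite{Gracy} is $m=3$. The entry $x_i^k$ of $x^k\in\mathbb R^n$ is the fraction of population $i$ that carries virus $k$. Being identical \cite[Assumption~3]{Gracy}, the viruses share a healing matrix $D=\diag(\delta_1,\dots,\delta_n)$ and an infection matrix $B$. With $z=\sum_kx^k$, the model is
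\begin{equation}\label{eq:model}
\dot x^k=A(t)x^k,\quad A(t):=-D+\big(I-\diag(z(t))\big)B,
\end{equation}
for $k\in[m]$, on the state space
\[
\mathcal D=\{(x^1,\dots,x^m): x^k\geq\zero \text{ for all } k,\ z\leq\one\}.
\]
Summing over $k$ gives $\dot z=A(t)z$, which is the single-virus SIS model. An \emph{endemic equilibrium} of that model is a nonzero $\tilde x\in[0,1]^n$ with
\begin{equation}\label{eq:eq}
\big(-D+(I-\diag(\tilde x))B\big)\tilde x=\zero .
\end{equation}
A \emph{coexistence equilibrium} of \eqref{eq:model} is an equilibrium in $\mathcal D$ at which two or more of the $x^k$ are nonzero.

\subsection{Assumptions and Preliminary Lemmas}
\begin{assm}\label{as:base}
Every $\delta_i$ is positive, and $B$ is nonnegative and irreducible.
\end{assm}

The model is then well posed. On the face $x_i^k=0$ of $\mathcal D$ we have $\dot x_i^k\geq0$, and on the face $z_i=1$ we have $\dot z_i=-\delta_i<0$. A compact polytope is positively invariant under a smooth vector field that points outward across none of its faces (Nagumo's theorem; see \cite{Blanchini}). Hence solutions starting in $\mathcal D$ stay there for all $t\geq0$, and $A(t)$ is Metzler along them.

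The next two lemmas are standard, and we include their proofs for completeness. The second only supplies the vector $\tilde x$ named in the theorem, by the usual monotone iteration (see, e.g., \cite{Mei}).

\begin{lem}\label{lem:comp}
If $N(t)\leq M(t)$ are continuous Metzler matrices, then $0\leq\Phi_N(t,\tau)\leq\Phi_M(t,\tau)$ for $t\geq\tau$. If $M$ is a constant irreducible Metzler matrix, then every entry of $e^M$ is positive.
\end{lem}

\textit{Proof:} Adding $cI$ to a coefficient matrix multiplies its transition matrix by $e^{c(t-\tau)}$, so we may assume that the matrices are nonnegative on $[\tau,t]$. The first claim follows by comparing the Picard series term by term. The second holds because each entry is positive in some power of $M$.~\qed

\begin{lem}\label{lem:exist}
Under Assumption~\ref{as:base}, if $\rho:=\rho(D^{-1}B)>1$, then \eqref{eq:eq} has a solution with $\zero\ll\tilde x\ll\one$.
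\end{lem}

\textit{Proof:} The map $T_i(w)=(Bw)_i/(\delta_i+(Bw)_i)$ is continuous and order preserving on $w\geq\zero$. It satisfies $T(w)\ll\one$, and its fixed points solve \eqref{eq:eq}. The Perron--Frobenius theorem \cite[Theorem~2.7]{Varga} gives $v\gg\zero$ with $Bv=\rho Dv$. Scale it so that $v\leq(1-1/\rho)\one$. Then $T_i(v)=\rho v_i/(1+\rho v_i)\geq v_i$, so the iterates of $v$ under $T$ increase to a fixed point.~\qed

\subsection{Earlier Proofs and Related Ideas}
The proof in \cite{Gracy} first quotes the exponential convergence $z\to\tilde x$ from \cite{Khanafer}. It then views \eqref{eq:model} as a perturbation of $\dot w=-Qw$, where $Q=D-(I-\diag(\tilde x))B$ is a singular M-matrix. The left null vector of $Q$ is used to build an oblique projection and a diagonal Lyapunov matrix. A Courant--Fischer estimate and a differential inequality then bound the distance from $x^k$ to the span of $\tilde x$. Convergence along that span, and positivity of the limit, each need a further argument.

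The closest later work known to us is by Madec, Cinardi and Gjini \cite[Lemma~3.3 and Theorem~3.4]{Madec}, who treat identical strains in a structured SIS model with coinfection. They estimate the projected equation by variation of constants, which avoids the Lyapunov matrix. Their argument still rests on the single-virus convergence theorem, on a spectral projection, and on the spectral gap of the limiting matrix.

We borrow three ideas. First, identical types solve a common linear equation driven by their sum. This is used in \cite{Gracy,Madec}, and is the basis of the method of neutral fractions in population genetics (see \cite{Forien}). Second, uniformly positive matrices even out the ratios of two positive vectors. This is the classical argument of Markov and Doeblin (see \cite{Seneta}), and our Step~2 is a form of it. Its relatives include ratio consensus \cite{Kempe} and Birkhoff's contraction \cite{Birkhoff}, which Sontag \cite{Sontag} discusses for cooperative systems. Third, single-virus stability proofs also use the ratios $z_i/\tilde x_i$ or a linear equation for $z-\tilde x$ \cite{LY,Fall,Khanafer}. Remark~\ref{rem:why} explains how our Step~1 differs.

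\subsection{Problem Statements}
The discussion above suggests two questions, both of which we answer affirmatively.
\begin{enumerate}[label=\roman*)]
\item Does exponential convergence of $z$ follow directly from Lemma~\ref{lem:comp}?
\item Can each virus be shown to have a positive limit without analyzing the matrix $Q$?
\end{enumerate}

\section{Global Convergence to Coexistence}\label{sec:main}
Along a solution of \eqref{eq:model} in $\mathcal D$, write $\Phi=\Phi_A$. We need one estimate, which says that infection reaches every node within a unit of time.

\begin{lem}\label{lem:mix}
Under Assumption~\ref{as:base}, there are constants $0<p<q$, depending only on $(D,B)$, such that for all $t\geq0$ and $w\geq\zero$,
\begin{equation}\label{eq:mix}
p\|w\|\one\leq\Phi(t+1,t)w\leq q\|w\|\one .
\end{equation}
\end{lem}

\textit{Proof:} Let $c=\max_i(\delta_i+(B\one)_i)$. The susceptible fraction $s_i=1-z_i\geq0$ satisfies
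\[
\dot s_i=\delta_i-(\delta_i+(Bz)_i)s_i\geq\delta_i-cs_i .
\]
Hence $s_i(t)\geq\sigma:=c^{-1}(1-e^{-c/2})\min_j\delta_j$ for $t\geq1/2$. Thus $A(t)\geq\sigma B-D$ for $t\geq1/2$, while $-D\leq A(t)\leq B$ at all times. Lemma~\ref{lem:comp}, applied to the two halves of $[t,t+1]$, gives
\[
e^{(\sigma B-D)/2}e^{-D/2}\leq\Phi(t+1,t)\leq e^B ,
\]
and shows that the matrix on the left has positive entries. Let $p$ be the smallest of them, and let $q$ exceed every entry of $e^B$.~\qed

\begin{thm}[{for $m=3$, \cite[Theorem~4]{Gracy}}]\label{thm:main}
Let Assumption~\ref{as:base} hold and let $\rho(D^{-1}B)>1$. Then the single-virus endemic equilibrium $\tilde x$ is unique, and the set
\[
\mathcal E=\Big\{(\alpha_1\tilde x,\dots,\alpha_m\tilde x):\ \text{all }\alpha_k>0,\ \textstyle\sum_k\alpha_k=1\Big\}
\]
has the following properties.
\begin{enumerate}[label=\roman*)]
\item Every solution of \eqref{eq:model} in $\mathcal D$ with $x^k(0)>\zero$ for all $k$ converges exponentially to a point $(\alpha_1\tilde x,\dots,\alpha_m\tilde x)$ of $\mathcal E$. More precisely, for $k\in[m]$ and $t\geq0$,
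\begin{equation}\label{eq:rate}
|x^k(t)-\alpha_k\tilde x|\leq\frac{Ce^{-\lambda t}}{\|z(0)\|}\one ,
\end{equation}
where $C,\lambda>0$ depend only on $(D,B)$.
\item The set $\mathcal E$ is connected and consists of coexistence equilibria.
\end{enumerate}
\end{thm}

\textit{Proof of statement i):} Take $\tilde x$ from Lemma~\ref{lem:exist}. Transition matrices are invertible, so $x^k(t)>\zero$ for all $t\geq0$. By \eqref{eq:mix}, each $x^k(t)$, and hence $z(t)$, is $\gg\zero$ for $t\geq1$.

\emph{Step 1: the total.} Put $y=z-\tilde x$. By \eqref{eq:eq},
\[
A(t)\tilde x=-\diag(y)B\tilde x=-\diag(B\tilde x)y .
\]
Since $\dot y=A(t)y+A(t)\tilde x$, we obtain
\begin{equation}\label{eq:error}
\dot y=\big(A(t)-\diag(B\tilde x)\big)y .
\end{equation}
The matrix in \eqref{eq:error} is Metzler and is at most $A(t)-\mu I$, where $\mu=\min_i(B\tilde x)_i>0$. By \eqref{eq:mix}, $|y(1)|\leq\one\leq Kz(1)$ with $K=1/(p\|z(0)\|)$. So, for $t\geq1$, Lemma~\ref{lem:comp} gives
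\begin{equation}\label{eq:total}
|y(t)|\leq e^{-\mu(t-1)}\Phi(t,1)Kz(1)=Ke^{-\mu(t-1)}z(t).
\end{equation}
If $\hat x$ is any endemic equilibrium, applying \eqref{eq:total} to the constant solution $x^k=\hat x/m$ shows that $\hat x=\tilde x$.

\emph{Step 2: the shares.} For $t\geq1$, define
\[
a_k=\min_i\frac{x_i^k}{z_i},\qquad r^k=x^k-a_kz,\qquad g=1-\sum_ka_k .
\]
Then $a_k>0$, $r^k\geq\zero$ and $\sum_kr^k=gz$, so $0\leq g\leq1$. Because $x^k$ and $z$ solve the same linear system,
\[
x^k(t')=a_k(t)z(t')+\Phi(t',t)r^k(t)\quad\text{for } t'\geq t .
\]
The last term is nonnegative, so $a_k$ is nondecreasing and has a limit $\alpha_k>0$. Now take $t'=t+1$ and divide entrywise by $z(t+1)$. The lower bound in \eqref{eq:mix} for $w=r^k(t)$ and the upper bound for $w=z(t)$ give
\[
a_k(t+1)\geq a_k(t)+\frac{p\,\|r^k(t)\|}{q\,\|z(t)\|}.
\]
Summing over $k$ and using $\sum_k\|r^k\|=g\|z\|$, we get
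\[
g(t+1)\leq(1-p/q)\,g(t).
\]
Therefore $g(t)\leq(1-p/q)^{t-2}$ and $\sum_k\alpha_k=1$. The nonnegative numbers $\alpha_k-a_k$ then sum to $g$. Thus $r^k$ and $(\alpha_k-a_k)z$ both lie between $\zero$ and $gz$, and their difference satisfies
\begin{equation}\label{eq:share}
|x^k-\alpha_kz|\leq gz .
\end{equation}

Combining \eqref{eq:total} and \eqref{eq:share} with $z\leq\one$ yields, for $t\geq1$,
\[
|x^k(t)-\alpha_k\tilde x|\leq\big((1-p/q)^{t-2}+Ke^{-\mu(t-1)}\big)\one .
\]
The left side is at most $\one$ for $t\leq 1$, and $\|z(0)\|\leq n$. So \eqref{eq:rate} holds with $\lambda=\min\{\mu,p/q\}$.

\textit{Proof of statement ii):} At a point of $\mathcal E$ we have $z=\tilde x$ and $x^k=\alpha_k\tilde x\gg\zero$, so $\dot x^k=\zero$ by \eqref{eq:eq}. The set $\mathcal E$ is convex, hence connected.~\qed

\begin{rem}\label{rem:E}
In the statement of \cite[Theorem~4]{Gracy}, the set $\mathcal E$ is printed with the conditions $\sum_k\alpha_kx^k=\tilde x$ and $\sum_k\alpha_k=1$. The proof there concludes that $x^k\to\alpha_k\tilde x$ with $\alpha_k\in(0,1)$, and verifies statement~ii) for points of that form. This is the set used above. The printed conditions cannot be meant literally. For small $\varepsilon>0$, the point $(\tilde x,\varepsilon\tilde x,\varepsilon\tilde x)\in\mathcal D$ satisfies them but is not an equilibrium, while the equilibrium $(\tilde x/3,\tilde x/3,\tilde x/3)$ violates them.
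\end{rem}

\begin{rem}\label{rem:why}
The customary form of the error equation is $\dot y=(-Q-\diag(Bz))y$. Its damping term depends on the state, so a rate of decay requires a lower bound on $z$ for all time. Equation \eqref{eq:error} exchanges the roles of $z$ and $\tilde x$. The damping becomes constant, and the time-varying part $A(t)$ is harmless because it has the bounded positive solution $z$.
\end{rem}

\section{Conclusion}\label{sec:conc}
For identical viruses on a strongly connected network above the threshold, we derived the global convergence theorem of \cite{Gracy} from two comparisons with the total infection level. The first shows that the total converges. The second shows that the smallest share each virus holds at any node never decreases, and that these shares exhaust the total geometrically fast. Existence of the limit, its positivity and the rate thus come together. Both comparisons need the viruses to share one linear equation, so the argument does not address viruses with different parameters, such as those in the local results of \cite{Gracy}.

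\end{document}
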